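# Learning OR\* Bids in Combinatorial Auctions: Generic Values and the Relative Power of Demand and Equivalence Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

The OR\* bidding language uses dummy items to express conflicts among bids. Lahaie, Constantin and Parkes asked whether it can be learned with queries, and conjectured that demand queries are strictly stronger than equivalence queries. We settle both questions. Our main result is a polynomial-time algorithm that exactly learns an OR\* valuation with $s$ atoms on $m$ goods from $O((m+s)^2)$ value and demand queries. It works for every pattern of dummy items and all atomic values outside a fixed finite union of hyperplanes. Some exception is necessary: arbitrary values can require $2^{\Omega(m)}$ queries, even on a class that one equivalence query learns. The two types of query are in fact incomparable. Together they learn every OR\* bid with polynomially many queries, which yields a Vickrey auction for OR\* bidders.

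## 1 Introduction

An agent in a combinatorial auction has values for exponentially many bundles, and the center can ask about only a few of them. Query learning offers a way around this. If a valuation has a short description in some bidding language, one may hope to recover it with a number of queries polynomial in the length of that description. Lahaie and Parkes [2004] showed how to turn such learning algorithms into auctions. Lahaie, Constantin and Parkes [2005] added Vickrey-Clarke-Groves (VCG) payments, and gave a learning algorithm for *atomic* languages such as XOR and OR.

The reach of this approach depends on which languages can be learned. The natural target is OR\* [Fujishima *et al.*, 1999; Nisan, 2000], which concisely simulates every nesting of OR and XOR. Lahaie *et al.* [2005] left its learnability open. Their method isolates atoms one at a time. In OR\*, an atom may matter only in combination with many others, and the conflicts among atoms are hidden as well. They also asked for a characterization of the relative power of demand and equivalence queries, and conjectured that demand queries are strictly stronger.

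Our main contribution is to show that OR\* is learnable in polynomial time *for every pattern of dummy items and almost all atomic values* (Theorem 1). The algorithm never identifies an atom. From the numbers the agent reports, it recovers the optimal combinations of atoms up to an unknown linear change of coordinates. The constraints of OR\* are quadratic equations, and they remain quadratic in any coordinates, so linear algebra suffices to generalize safely. The same algorithm learns every language defined by a 0/1 program with quadratic equality constraints. Its prices are themselves such optimization problems. If computation is not restricted, the prices and the output can instead be OR\* bids no larger than the target (Theorem 2).

We then turn to arbitrary values. We characterize the classes that demand queries can learn (Theorem 3). With value queries available throughout, OR\* needs exponentially many demand queries (Theorem 4), which refutes the conjecture. Even OR cannot be learned from polynomially many equivalence queries with concise OR\* hypotheses (Theorem 5). Yet the two types of query together learn all of OR\* (Theorem 6). This suffices to compute the VCG outcome with polynomially many value and demand queries.

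**Related Work.** The closest result is the algorithm of Lahaie *et al.* [2005]. It learns a valuation of size $s$ in an atomic language with $s(m+1)+1$ demand queries and $s$ value queries. Other exact algorithms cover restricted classes [Blum *et al.*, 2004; Santi *et al.*, 2004; Goldberg *et al.*, 2020], and Balcan *et al.* [2012] study approximate learning of subclasses of OR\*. We know of no earlier polynomial-query algorithm that learns OR\* exactly.

Our decoding step follows the lattice method for subset sum [Lagarias and Odlyzko, 1985; Frieze, 1986]. Nguyen and Stern [1999] used short integer relations to expose dependencies among hidden 0/1 vectors. Learning by growing a span is a form of the closure algorithm [Helmbold *et al.*, 1992]. What is new is that a quadratic closure can be computed without recovering the hidden vectors, and that it determines the entire valuation.

Section 4 adapts tools from Boolean query learning. These are halving [Littlestone, 1988], the adversaries of Angluin [1988; 1990], who also compared superset and equivalence queries, and combinatorial characterizations of query complexity [Hegedüs, 1995; Hellerstein *et al.*, 1996]. Theorem 6 uses the sampling idea of Bshouty *et al.* [1996]. It parallels the proper learning of DNF with subset and superset queries by Balcázar *et al.* [2002].

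## 2 Preliminaries

There is a set $G$ of $m$ goods, and there are $n$ agents with quasi-linear utilities. A valuation $v:2^G\to\mathbb{R}$ is monotone, has $v(\emptyset)=0$, and is bounded by a known constant $K$. We write $\mathbf{1}_S\in\{0,1\}^m$ for the indicator vector of a bundle $S$. Inequalities and maxima of functions are pointwise.

### 2.1 Bidding Languages

An *OR\* bid* of size $s$ consists of atoms $a=1,\dots,s$. Atom $a$ has a nonempty bundle $B_a\subseteq G$, a set of dummy items, and a value $w_a\ge 0$. Two atoms *conflict* if they share a good or a dummy item. A *packing* in $S$ is a set of pairwise non-conflicting atoms whose bundles lie in $S$. The value $v(S)$ is the largest total value of a packing in $S$. An *OR bid* has no dummy items.

One dummy item per pair of atoms can impose any additional conflicts, so we measure size by atoms alone. The maximum of several OR\* bids is again an OR\* bid: pool the atoms, and let atoms from different bids conflict.

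Our main algorithm handles a wider language.

**Definition 1** *A* quadratic bid *of size $s$ is a vector $w\in\mathbb{R}^s$ together with a set $Q$ of real polynomials $q(\chi,x)$ of degree at most two, where $\chi\in\mathbb{R}^m$ and $x\in\mathbb{R}^s$. A vector $x$ is* feasible *for $S$ if $x\in\{0,1\}^s$ and $q(\mathbf{1}_S,x)=0$ for all $q\in Q$. The bid represents the valuation $v$ if, for every $S$,*
$$v(S)=\max\{w\cdot x : x \text{ is feasible for } S\}.$$

An OR\* bid is a quadratic bid of the same size. Its equations are $x_ax_b=0$ for conflicting atoms $a\ne b$, and $x_a(1-\chi_j)=0$ for $j\in B_a$.

**Definition 2** *Let $C_s=(s+1)(2s)^{s/2}$. A vector $w\in\mathbb{R}^s$ is* generic *if $c\cdot w\ne0$ for every nonzero $c\in\mathbb{Z}^s$ with $\|c\|_\infty\le C_s$. A bid is generic if its vector of values is.*

The condition excludes finitely many hyperplanes and places no restriction on bundles or conflicts. It also needs only polynomial precision. Suppose the $w_a$ are independent, and none takes any single value with probability above $2^{-b}$. Each equation $c\cdot w=0$ then holds with probability at most $2^{-b}$, so $w$ is generic except with probability $(2C_s+1)^s2^{-b}$. Hence *any* bid becomes generic with probability $1-\delta$ once $O(s^2\log s+\log(1/\delta))$ random binary digits are added to each value, however far after the point they begin.

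### 2.2 Queries

**Value query.** On $\mathrm{VALUE}(S)$ the agent reports $v(S)$ exactly.

**Demand query.** On $\mathrm{DEMAND}(S,p)$, with prices $p:2^G\to\mathbb{R}_{\ge0}$, the agent says YES if $S$ maximizes $v-p$. Otherwise it names a bundle of strictly higher utility.

**Equivalence query.** On $\mathrm{EQUIV}(h)$ the agent says YES if $h=v$. Otherwise it names a bundle on which $h$ and $v$ differ.

Our algorithms allow the agent to choose among valid replies adversarially. Their demand queries all have the form $\mathrm{DEMAND}(\emptyset,p)$ with $p(\emptyset)=0$. The reply is YES if $v\le p$, and is otherwise a bundle $S$ with $v(S)>p(S)$. Our lower bounds allow arbitrary demand queries, and hold even if the agent always names a best bundle.

## 3 Learning Bids with Generic Values

Throughout this section, the target $v$ is represented by an unknown generic quadratic bid $(w,Q)$ of unknown size $s\ge1$.

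### 3.1 Decoding Values

A value query returns $w\cdot x$, where both $w$ and $x$ are hidden. The replies nevertheless reveal all linear dependencies among the hidden vectors $x$.

We use the LLL algorithm [Lenstra *et al.*, 1982]. Given a basis of an integer lattice of rank $r+1$, it finds in polynomial time a nonzero lattice vector at most $2^{r/2}$ times as long as the shortest one.

**Lemma 1** *Let $x_0,\dots,x_r\in\{0,1\}^s$, with $x_1,\dots,x_r$ linearly independent, and let $t_i=w\cdot x_i$. From $t_0,\dots,t_r$ alone, one can decide whether $x_0$ lies in the span of $x_1,\dots,x_r$, and if so find its coordinates. When the $t_i$ are integers, this takes polynomial time.*

**Proof.** If $r=0$, genericity gives $x_0=0$ exactly when $t_0=0$. So let $1\le r\le s$, and put $\Lambda=\sqrt{r+1}\,(2r)^{r/2}$. Call a nonzero $c\in\mathbb{Z}^{r+1}$ a *short relation* if $\|c\|_2\le\Lambda$ and $\sum_i c_it_i=0$.

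If $c$ is a short relation, the integer vector $\sum_i c_ix_i$ is orthogonal to $w$. Its entries are bounded in absolute value by $\|c\|_1\le\sqrt{r+1}\,\Lambda\le C_s$, so it is zero. Independence forces $c_0\ne0$. Thus $x_0$ is in the span, with coordinates $-c_i/c_0$.

Conversely, suppose $x_0$ is in the span. Choose $r$ coordinates on which $x_1,\dots,x_r$ remain independent. Cramer's rule gives a nonzero $c$ with $\sum_i c_ix_i=0$ whose entries are, up to sign, determinants of $r\times r$ matrices over $\{0,1\}$. By Hadamard's inequality,
$$\|c\|_2\le\sqrt{r+1}\,r^{r/2}=2^{-r/2}\Lambda. \tag{1}$$
It therefore suffices to search the finitely many candidates for a short relation.

For integer $t_i$, let $M=\lceil\Lambda\rceil+1$ and apply LLL to the lattice $\{(c,\,M\sum_i c_it_i):c\in\mathbb{Z}^{r+1}\}$. A nonzero vector of length at most $\Lambda$ has last coordinate zero, so it gives a short relation. By (1), LLL returns such a vector whenever $x_0$ is in the span. □

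### 3.2 The Learning Algorithm

The learner keeps a *sample* of bundles $S_1,\dots,S_k$ whose values it has asked. For the analysis, fix an optimal feasible vector $x_i$ for each $S_i$. Let $X$ be the $s\times r$ matrix whose columns are those $x_i$ that lie outside the span of their predecessors. These columns are independent.

The learner does not know $X$. It does know $\tau=X^{\top}w$, which lists the values of the corresponding bundles. It also maintains vectors $y_i\in\mathbb{Q}^r$ with
$$x_i=Xy_i .$$
To add a bundle, it applies Lemma 1 to the new value and the entries of $\tau$. If the new hidden vector is in the span, the lemma supplies its coordinates. Otherwise that vector becomes a new column of $X$. The learner then appends the value to $\tau$, pads the old $y_i$ with a zero, and takes the last unit vector as the new $y_i$.

For a bundle $T$ and $y\in\mathbb{R}^r$, let $z(T,y)$ be the column vector $(1,\mathbf{1}_T,y)$, and write $z_i=z(S_i,y_i)$.

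**Definition 3** *A pair $(T,y)$ is* admissible *if $z=z(T,y)$ satisfies*
$$zz^{\top}\in\operatorname{span}\{z_1z_1^{\top},\dots,z_kz_k^{\top}\}.$$
*The* manifest valuation *is*
$$\tilde v(S)=\max\big(\{0\}\cup\{\tau\cdot y : (T,y)\text{ is admissible and } T\subseteq S\}\big).$$

The manifest is encoded by $\tau$ and $z_1,\dots,z_k$. We will see that the maximum is over a finite set. The algorithm simply quotes the manifest as prices.

> **Algorithm 1** learnGeneric
>
> 1. Start with the empty sample, so that $\tilde v=0$.
> 2. Issue $\mathrm{DEMAND}(\emptyset,\tilde v)$. If the reply is YES, return $\tilde v$.
> 3. If the reply is a bundle $S$, issue $\mathrm{VALUE}(S)$, add $S$ to the sample, and go to step 2.

We first show that the manifest never overestimates. Say that a quadratic bid $(w',Q')$ *explains* the sample if there is a matrix $X'$ such that $X'^{\top}w'=\tau$ and each $X'y_i$ is feasible for $S_i$ in that bid. The target bid explains the sample through $X$.

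**Lemma 2** *Suppose a quadratic bid representing a valuation $h$ explains the sample through $X'$. Then $X'y$ is feasible for $T$ whenever $(T,y)$ is admissible. Consequently $\tilde v\le h$.*

**Proof.** Let $q$ be a polynomial in $Q'$, or one of the polynomials $x_a^2-x_a$. The function $q(\chi,X'y)$ has degree at most two in $(\chi,y)$. Every monomial of degree at most two is an entry of $zz^{\top}$ for $z=(1,\chi,y)$. So there is a linear functional $\ell_q$ on matrices with
$$q(\chi,X'y)=\ell_q(zz^{\top}).$$
Since $X'y_i$ is feasible for $S_i$, the functional $\ell_q$ vanishes on each $z_iz_i^{\top}$, and hence on their span.

For admissible $(T,y)$ we therefore have $q(\mathbf{1}_T,X'y)=0$ for all these $q$. That is, $X'y$ is a 0/1 vector and is feasible for $T$. If $T\subseteq S$, then $\tau\cdot y=w'\cdot X'y\le h(T)\le h(S)$. □

In particular $\tilde v\le v$, so $\tilde v(\emptyset)=0$. Also, $X$ maps the admissible $y$ injectively into $\{0,1\}^s$, so there are finitely many of them.

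We next bound the number of counterexamples. Let
$$D=1+(m+s)+\binom{m+s}{2}.$$

**Lemma 3** *If every bundle $S$ satisfies $v(S)>\tilde v(S)$ at the time it is added, the sample never has more than $D$ bundles.*

**Proof.** Put $u_i=(1,\mathbf{1}_{S_i},x_i)$. Suppose $S$ is about to be added, let $x$ be its optimal vector, and put $u=(1,\mathbf{1}_S,x)$. We claim that $uu^{\top}$ is outside the span of the $u_iu_i^{\top}$.

Suppose instead that $uu^{\top}=\sum_i\lambda_iu_iu_i^{\top}$. Comparing first columns gives $u=\sum_i\lambda_iu_i$. Hence $x=Xy$ for $y=\sum_i\lambda_iy_i$.

Let $A$ be the block-diagonal matrix with blocks $I_{m+1}$ and $X$, and let $z=z(S,y)$. Then $u=Az$ and $u_i=Az_i$. The columns of $A$ are independent, so $A$ has a left inverse $A^{+}$. Multiplying the assumed identity by $A^{+}$ on the left and by its transpose on the right gives
$$zz^{\top}=\sum_i\lambda_iz_iz_i^{\top}.$$
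So $(S,y)$ is admissible, and $\tilde v(S)\ge\tau\cdot y=w\cdot x=v(S)$. This contradiction proves the claim.

The matrices $u_iu_i^{\top}$ are thus linearly independent. Each is symmetric of order $1+m+s$, with diagonal equal to its first row. Such matrices form a space of dimension $D$. □

**Theorem 1** *Algorithm 1 exactly learns any valuation that has a generic quadratic bid of size $s$, and in particular any generic OR\* bid of size $s$. It makes at most $D+1$ demand queries and $D$ value queries. If the values $w_a$ are integers of at most $\beta$ bits, it runs in time polynomial in $m$, $s$ and $\beta$.*

**Proof.** Each bundle returned in step 2 has $v(S)>\tilde v(S)$, so Lemma 3 bounds the number of queries. The final YES gives $v\le\tilde v$, and Lemma 2 gives $\tilde v\le v$. Each iteration makes one call to Lemma 1. The entries of the $y_i$ are ratios of determinants of 0/1 matrices of order at most $s$, so the manifest has polynomial length. □

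The algorithm never has to evaluate its manifest, but the manifest is no harder to use than an OR\* bid. By Cramer's rule every admissible $y$ has polynomial length, and admissibility can be checked by Gaussian elimination. So the decision versions of evaluation and winner determination for manifests lie in NP.

Because the manifest underestimates, equivalence queries can replace the demand queries. The proofs also extend to constraints of any fixed degree $d\ge2$. One replaces $zz^{\top}$ by the $d$-th tensor power of $z$, and $D$ by $\sum_{i\le d}\binom{m+s}{i}$.

### 3.3 Quoting Prices in OR\*

A center may wish to communicate only in the agents' own language. This costs few additional queries, although we no longer bound the computation.

**Theorem 2** *A generic OR\* bid of size $s$ can be learned exactly with at most $D+s$ demand queries and $D+s$ value queries, where all prices and the output are OR\* bids of size at most $s$.*

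**Proof.** Keep a sample as before, together with a counter $s'$ that starts at 1. Consider the OR\* bids of size $s'$, with values in $[0,K]$, that explain the sample. While there are none, increment $s'$. Then choose one whose valuation $h$ minimizes $\sum_S h(S)$.

This minimum is attained. Each unit vector occurs among the $y_i$, so $X'$ must be a 0/1 matrix. There are thus finitely many choices of bundles, conflicts and $X'$. For each choice the allowed values form a compact set, on which $\sum_S h(S)$ is continuous.

By Lemma 2, $\tilde v\le h$. Issue $\mathrm{DEMAND}(\emptyset,h)$ and proceed as follows.

- If a bundle $S$ is returned, then $v(S)>h(S)\ge\tilde v(S)$. Ask its value and add it to the sample.
- If the reply is YES and $h=\tilde v$, output $h$. This is correct because $\tilde v\le v\le h$.
- If the reply is YES and $h(S)>\tilde v(S)$ for some $S$, ask the value of $S$. Add $S$ to the sample if $v(S)>\tilde v(S)$, and otherwise increment $s'$.

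Repeat until an output is produced.

We claim that $s'$ never exceeds $s$. When $s'=s$ the target bid is a candidate, so a candidate exists and $\sum_S h(S)\le\sum_S v(S)$. A YES reply gives $v\le h$, and therefore $h=v$. In the third case we then have $v(S)>\tilde v(S)$, so the counter is not incremented.

Every demand query but the last enlarges either the sample or the counter. The first happens at most $D$ times by Lemma 3, and the second at most $s-1$ times. Each demand query is followed by at most one value query. □

## 4 The Relative Power of Demand and Equivalence Queries

We now allow arbitrary values. Let $\mathcal V$ be a finite class of at least two valuations, known to contain the target.

For nonempty $W\subseteq\mathcal V$, the *median* $\mu(S)$ is the largest number such that at least half of the members $u\in W$ have $u(S)\ge\mu(S)$. Fewer than half lie strictly above it, and at most half lie strictly below it.

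Suppose $W$ is the set of valuations not yet ruled out. Then $\mathrm{EQUIV}(\mu)$, followed by a value query on the counterexample, halves $W$. So with unrestricted hypotheses, $O(\log|\mathcal V|)$ equivalence and value queries always suffice. Demand queries have no such guarantee.

### 4.1 Demand Queries Alone

A demand query makes the agent point to a bundle that is worth more than expected. It need not reveal a bundle that is worth less. We show that this is the only obstacle.

**Definition 4** *Let $W\subseteq\mathcal V$ have at least two members, and let $f=\max_{u\in W}u$. A bundle $S$ is a* hole *of $u\in W$ if $u(S)<f(S)$. Let $\kappa(W)\ge1$ be the largest number of members that share a hole. The* hole number *of $\mathcal V$ is $H=\max_W|W|/\kappa(W)$.*

**Lemma 4** *A learner, possibly randomized, that makes $q$ value and demand queries identifies a uniformly random member of $W$ with probability at most $(q\,\kappa(W)+1)/|W|$.*

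**Proof.** Fix the learner's random choices. Answer as an agent with valuation $f$ would, naming a best bundle whenever the reply is not YES. For each query, mark one bundle: the returned bundle if there is one, and the presented bundle otherwise.

Suppose $u\in W$ agrees with $f$ on the marked bundle. Then the answer is also valid for $u$. For a value query this is immediate. For a demand query, passing from $f$ to $u\le f$ preserves the utility of the marked bundle and raises no other utility.

So all but $q\,\kappa(W)$ members can give exactly these answers. The learner's output is correct for at most one of them. □

**Theorem 3** *With unrestricted prices, the number of value and demand queries needed to learn $\mathcal V$ is at least $H/2$ and at most $O(H\log|\mathcal V|)$.*

**Proof.** Lemma 4 requires $q\ge(|W|-1)/\kappa(W)\ge|W|/(2\kappa(W))$ for every $W$. This is the lower bound.

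For the upper bound, let $W$ be the set of valuations not yet ruled out, with $|W|\ge2$. We show that two queries eliminate at least a $1/(4H)$ fraction of $W$. Issue $\mathrm{DEMAND}(\emptyset,\mu)$. A returned bundle eliminates half of $W$. A YES leaves $W'=\{u\in W:u\le\mu\}$, and we are done unless $|W'|>3|W|/4$.

In that case, for every $S$, more than $|W|/4$ members of $W'$ have $u(S)=\mu(S)$. Thus $\mu$ is the maximum of $W'$. Ask the value of a hole shared by $\kappa(W')\ge|W'|/H$ members. If the reply is $\mu(S)$, those members are eliminated. Any other reply eliminates more than $|W|/4$ members. □

The hole number of OR\* is exponential. The example in part (a) below is a uniform matroid with one basis removed, a standard source of oracle lower bounds [Jensen and Korte, 1982].

**Theorem 4** *Let $m=2k\ge4$, and allow arbitrary prices.*

*(a) There is a class of OR\* bids of size at most $m^2/2$, with all atomic values equal to 1, that requires $\binom{m}{m/2}-1$ value and demand queries. One equivalence query learns it.*

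*(b) Generic OR\* bids of size $s=m$ require $s^2/4-1$ value and demand queries.*

**Proof.** (a) Take dummy items $d_1,\dots,d_k$. For each $T\subseteq G$ with $|T|=k$, let $v_T$ have the following atoms of value 1:

- $\{j,d_i\}$ for all $j\in G$ and $i<k$;
- $\{j,d_k\}$ for all $j\in G\setminus T$.

Every bundle of size at least $k$, other than $T$, contains a good outside $T$. Hence $v_T(S)=\min(|S|,k)$ for $S\ne T$, while $v_T(T)=k-1$. This class has $\kappa=1$, so Lemma 4 gives the bound. The hypothesis $\min(|S|,k)$ is an OR\* bid of size $mk$, and its only counterexample is $T$.

(b) Split the goods into two sides of size $k$. Give each good one atom, with fixed positive generic values. Let atoms on the same side conflict, and call the resulting valuation $v_0$. Obtain $v_{ij}$ by adding a conflict between good $i$ on the first side and good $j$ on the second.

Then $v_{ij}\le v_0$, with strict inequality at $S$ exactly when $i$ and $j$ are the most valuable goods of their sides in $S$. So these $k^2$ valuations are distinct and have $\kappa=1$, and Lemma 4 applies. □

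Part (a) refutes the conjecture and shows that genericity cannot be dropped from Theorem 1. Part (b) shows that the number of queries in Theorem 1 is optimal up to a constant factor when $s=m$.

### 4.2 Equivalence Queries Alone

Lahaie *et al.* [2005] learned OR with demand queries, and remarked that they knew no way to do so with value and equivalence queries. No way exists if hypotheses must be concise bids, even in the richer language OR\*.

**Theorem 5** *For every $k\ge2$ there is a class of OR bids of size $4k^2+2k$, on $m=\Theta(k^5)$ goods, with the following property. Any algorithm that learns it with value and equivalence queries, using OR\* hypotheses of size less than $2^k$, makes more than $2^{k-1}$ queries.*

**Proof.** For each two-element subset of $\{1,\dots,4k^2\}$, create a *cell* of $k$ goods. Let $Z$ be the union of the cells. Add $k$ further pairs of goods $\{g_\ell,g'_\ell\}$. For each $i$, the *mask* $M_i$ is the union of the cells whose index contains $i$. Any two masks intersect.

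Let $\pi=(P_1,\dots,P_k)$ partition $Z$ into *blocks*, each containing one good from every cell. The OR bid $v_\pi$ has these atoms:

- each mask, with value $2k-1$;
- $P_\ell\cup\{g_\ell\}$ and $P_\ell\cup\{g'_\ell\}$ for each $\ell$, with value 2.

Every block meets every mask. So a packing is either a single mask or a set of block atoms with distinct $\ell$. Define
$$f(S)=\begin{cases}2k & \text{if } Z\subseteq S \text{ and } S \text{ meets every pair } \{g_\ell,g'_\ell\},\\ 2k-1 & \text{otherwise, if } S \text{ contains a mask},\\ 0 & \text{if } S \text{ contains no mask.}\end{cases}$$

We first show that, for every $S$ and uniformly random $\pi$,
$$\Pr[v_\pi(S)\ne f(S)]\le2^{-k}. \tag{2}$$
Block atoms yield $2k$ in the first case of the definition, and at most $2k-2$ otherwise. So $v_\pi(S)=f(S)$ whenever $S$ contains a mask. If $S$ contains no mask, every $i$ appears in the index of some cell not contained in $S$. There are then at least $2k^2$ such cells. A given block lies in $S$ with probability at most $(1-1/k)^{2k^2}\le e^{-2k}$. Thus $v_\pi(S)\ne0$ with probability at most $ke^{-2k}\le2^{-k}$.

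Next, every OR\* bid for $f$ has size at least $2^k$. The bundle of an atom of positive value must contain a mask, so any two such atoms conflict. Each positive value $f(S)$ is therefore attained by a single atom. Hence each of the $2^k$ minimal bundles of value $2k$ is the bundle of an atom.

Now answer all queries according to $f$. No permitted hypothesis equals $f$, so a counterexample always exists. By (2), each answer is valid for all but a $2^{-k}$ fraction of the partitions. After $2^{k-1}$ queries at least half of them remain, and so at least two.

Finally, distinct partitions give distinct valuations. If $P_\ell\ne P'_\ell$, the bundle $P_\ell\cup\{g_\ell\}$ has value 2 under $\pi$ and value 0 under $\pi'$. So the target is not yet determined. □

For learners that communicate in concise OR\* bids, then, demand and equivalence queries are incomparable.

### 4.3 Using Both Queries

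Theorem 4 hides bundles where the target is unusually low, and Theorem 5 hides bundles where it is unusually high. Each type of query can find what the other misses.

Call $u\in W$ an *outlier* if, for some bundle $S$, fewer than $|W|/(4(m+2))$ members $u'\in W$ have $u'(S)\ge u(S)$.

**Lemma 5** *Let $\mu$ be the median of $W$.*

*(i) If at most a quarter of $W$ are outliers, there is a maximum $p$ of at most $3m$ non-outliers with $p\ge\mu$.*

*(ii) Otherwise there is a maximum $p$ of at most $m+2$ members with $p\ge\mu$, such that at least $|W|/8$ members $u$ violate $u\le p$.*

**Proof.** (i) For each $S$, at least $|W|/4$ non-outliers have $u(S)\ge\mu(S)$. Let $p$ be the maximum of $3m$ non-outliers drawn independently and uniformly. Then $p\ge\mu$ fails with probability at most $2^m(3/4)^{3m}<1$.

(ii) Let $p$ be the maximum of $m+2$ members drawn independently and uniformly. Then $p\ge\mu$ fails with probability at most $2^m2^{-(m+2)}=1/4$. If $S$ witnesses that $u$ is an outlier, a union bound gives $\Pr[p(S)\ge u(S)]\le1/4$. By Markov's inequality, the probability that more than half of the outliers satisfy $u\le p$ is at most $1/2$. So some choice of $p$ avoids both events. □

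**Theorem 6** *Any finite class $\mathcal V$ can be learned with $O(m\log|\mathcal V|)$ value, demand and equivalence queries, where every price function and hypothesis is a maximum of at most $3m$ members of $\mathcal V$.*

*In particular, the OR\* bids of size at most $s$ with $\beta$-bit integer values can be learned with $O(ms(m+s+\beta))$ queries, using OR\* prices and hypotheses of size at most $3ms$.*

**Proof.** Let $W$ be the set of valuations not yet ruled out, and take $p$ from Lemma 5.

In case (i), issue $\mathrm{EQUIV}(p)$. If the reply is YES we are done. Otherwise ask the value of the counterexample $S$. If $v(S)>p(S)\ge\mu(S)$, half of $W$ is eliminated. If $v(S)<p(S)$, every member with value at least $p(S)$ on $S$ is eliminated. There are at least $|W|/(4(m+2))$ of these, because a non-outlier attains $p(S)$.

In case (ii), issue $\mathrm{DEMAND}(\emptyset,p)$. A returned bundle has $v(S)>\mu(S)$ and eliminates half of $W$. A YES eliminates at least an eighth.

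Each step removes at least a $1/(4(m+2))$ fraction of $W$, which proves the first claim. An OR\* bid is specified by its bundles, values and conflicts, so for the second claim $\log_2|\mathcal V|\le s(m+\beta)+s^2$. □

### 4.4 Handling Incentives

The LeEA framework of Lahaie *et al.* [2005] lets an auction supply the counterexamples for equivalence queries. Theorem 6 provides the learner that this framework lacked for OR\*. We include their reduction, in a simple form, for completeness.

**Corollary 1** *Suppose $n$ agents have arbitrary OR\* bids of size at most $s$ with $\beta$-bit integer values. The VCG outcome can be computed with $O(n^3ms(m+s+\beta))$ value and demand queries, at OR\* prices of size at most $3ms$. Truthful replies form an ex post Nash equilibrium.*

**Proof.** Run the learner of Theorem 6 for each agent $i$ until it needs to ask $\mathrm{EQUIV}(p_i)$. A learner with one remaining valuation uses that valuation as $p_i$. An agent whose replies rule out every valuation is removed, and receives and pays nothing.

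Treating the $p_i$ as valuations, compute an efficient allocation for all agents, and one for each economy that omits a single agent. Ask each agent $i$ the query $\mathrm{DEMAND}(\emptyset,p_i)$, and ask its values for the at most $n$ bundles assigned to it. If a reply exhibits a bundle with $v_i(S)\ne p_i(S)$, pass it to the learner as a counterexample and resume. Each such round costs $O(n^2)$ queries and advances some learner, which gives the stated bound.

Otherwise $v_i\le p_i$ for every $i$, with equality on all assigned bundles. In each economy, the true welfare of the chosen allocation then equals the maximum welfare under the $p_i$, which is at least the true optimum. All these allocations are therefore efficient, and their known values determine the VCG payments.

Suppose the agents other than $i$ are truthful. Whatever $i$ replies, it pays their true optimal welfare without $i$, less their true value for the final allocation. Its utility is thus the true welfare of the final allocation minus a constant, and truthful replies maximize this. □

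## 5 Conclusions and Future Work

The structure created by dummy items can be learned. For generic values, value and demand queries recover the valuation in polynomial time, and only integer coincidences among atomic values can prevent this. For arbitrary values, demand and equivalence queries are incomparable, and together they learn OR\* with polynomially many queries.

Two questions remain. First, Algorithm 1 relies on the low-order digits of values, and our guarantee uses $O(s^2\log s)$ random digits per atom. Theorem 4 shows that some perturbation is needed, but we do not know whether $O(\log(ms))$ digits suffice. Second, Theorems 2 and 6 bound queries but not running time. We do not know whether generic OR\* bids can be learned in polynomial time when prices must also be OR\* bids.

## References

[Angluin, 1988] D Angluin. Queries and concept learning. *Machine Learning*, 2:319–342, 1988.

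[Angluin, 1990] D Angluin. Negative results for equivalence queries. *Machine Learning*, 5:121–150, 1990.

[Balcan *et al.*, 2012] M-F Balcan, F Constantin, S Iwata, and L Wang. Learning valuation functions. In *Proc. COLT*, 2012.

[Balcázar *et al.*, 2002] J L Balcázar, J Castro, and D Guijarro. A new abstract combinatorial dimension for exact learning via queries. *Journal of Computer and System Sciences*, 64:2–21, 2002.

[Blum *et al.*, 2004] A Blum, J Jackson, T Sandholm, and M Zinkevich. Preference elicitation and query learning. *Journal of Machine Learning Research*, 5:649–667, 2004.

[Bshouty *et al.*, 1996] N Bshouty, R Cleve, R Gavaldà, S Kannan, and C Tamon. Oracles and queries that are sufficient for exact learning. *Journal of Computer and System Sciences*, 52:421–433, 1996.

[Frieze, 1986] A Frieze. On the Lagarias-Odlyzko algorithm for the subset sum problem. *SIAM Journal on Computing*, 15:536–539, 1986.

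[Fujishima *et al.*, 1999] Y Fujishima, K Leyton-Brown, and Y Shoham. Taming the computational complexity of combinatorial auctions: Optimal and approximate approaches. In *Proc. IJCAI*, 1999.

[Goldberg *et al.*, 2020] P W Goldberg, E Lock, and F Marmolejo-Cossío. Learning strong substitutes demand via queries. arXiv:2005.01496, 2020.

[Hegedüs, 1995] T Hegedüs. Generalized teaching dimensions and the query complexity of learning. In *Proc. COLT*, 1995.

[Hellerstein *et al.*, 1996] L Hellerstein, K Pillaipakkamnatt, V Raghavan, and D Wilkins. How many queries are needed to learn? *Journal of the ACM*, 43:840–862, 1996.

[Helmbold *et al.*, 1992] D Helmbold, R Sloan, and M Warmuth. Learning integer lattices. *SIAM Journal on Computing*, 21:240–266, 1992.

[Jensen and Korte, 1982] P Jensen and B Korte. Complexity of matroid property algorithms. *SIAM Journal on Computing*, 11:184–190, 1982.

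[Lagarias and Odlyzko, 1985] J Lagarias and A Odlyzko. Solving low-density subset sum problems. *Journal of the ACM*, 32:229–246, 1985.

[Lahaie and Parkes, 2004] S Lahaie and D C Parkes. Applying learning algorithms to preference elicitation. In *Proc. ACM Conf. on Electronic Commerce*, pages 180–188, 2004.

[Lahaie *et al.*, 2005] S Lahaie, F Constantin, and D C Parkes. More on the power of demand queries in combinatorial auctions: Learning atomic languages and handling incentives. In *Proc. IJCAI*, 2005.

[Lenstra *et al.*, 1982] A K Lenstra, H W Lenstra, and L Lovász. Factoring polynomials with rational coefficients. *Mathematische Annalen*, 261:515–534, 1982.

[Littlestone, 1988] N Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2:285–318, 1988.

[Nguyen and Stern, 1999] P Nguyen and J Stern. The hardness of the hidden subset sum problem and its cryptographic implications. In *Proc. CRYPTO*, 1999.

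[Nisan, 2000] N Nisan. Bidding and allocation in combinatorial auctions. In *Proc. ACM Conf. on Electronic Commerce*, pages 1–12, 2000.

[Santi *et al.*, 2004] P Santi, V Conitzer, and T Sandholm. Towards a characterization of polynomial preference elicitation with value queries in combinatorial auctions. In *Proc. COLT*, 2004.
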